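\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Fair Monotone $k$-submodular Maximization:\\ A Counting Proof of the Greedy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair $k$-submodular maximization, one selects at most $B$ of $n$ elements and gives each one of $k$ types, subject to lower and upper bounds on the use of every type. Zhu, Basu and Pavan showed that, for monotone objectives, a greedy algorithm achieves a $1/3$-approximation with $\mathcal{O}(knB)$ oracle evaluations. Their analysis repairs an optimal solution after every greedy step by a case-by-case exchange. We give a short, self-contained proof with no exchanges. It rests on one count, that $j$ greedy choices block at most $2j$ optimal choices, and one telescoping sum. The proof also shows that the guaranteed value is reached after $\lceil B/2\rceil$ iterations. The guarantees for greedy with an approximate oracle and for the threshold algorithm follow from the same inequality.
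\end{abstract}

\section{Introduction}

Many selection problems ask both which elements to take and what role to give them. A seed user in a social network is assigned a topic, and a monitored location receives one kind of sensor. Monotone $k$-submodular functions model diminishing returns in such problems~\cite{OY15}. Ohsaka and Yoshida~\cite{OY15} proved that greedy selection gives a $1/2$-approximation under a total size bound, and a $1/3$-approximation under a separate size bound for each type.

\textbf{Fairness.}
Zhu, Basu and Pavan~\cite{ZBP24} impose a total budget together with an upper and a lower bound for each type. Their main theorem states that the algorithm \textsc{Fair-Greedy} retains the ratio $1/3$.

\textbf{The difficulty.}
For submodular set functions, one compares the greedy solution $S$ with an optimum $O$ through $f(S\cup O)$. Here that value may be undefined, because $S$ and $O$ can give one element two different types. The analysis in~\cite{ZBP24} therefore turns $O$ into $S$ by exchanges and relies on the feasibility of every intermediate solution. The exchange to be made depends on the type of the new element in the current comparison solution and on which types have elements to spare. This leads to five cases.

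We ask: \emph{can the guarantee be proved without maintaining a feasible comparison solution?}

\subsection{Our Contributions}

We prove the main theorem of~\cite{ZBP24}, with the same algorithm, ratio and oracle bound, directly from the definitions. We list the optimal element-type pairs in the order in which the algorithm blocks them, and delete two from the front of the list in each iteration. The remaining pairs never conflict with the greedy solution, so $f$ is defined on the union of the two. This union may violate the fairness bounds, which does no harm. Thus we need no exchange rule, no lemma supplying an exchange partner, no feasibility invariant, and no padding of the optimum to size $B$. The bounds enter the approximation analysis only through a count (Lemma~\ref{lem:count}).

The argument also gives slightly more. The ratio $1/3$ is reached halfway through the run, and the error term for approximate oracles is half of that in~\cite{ZBP24}.

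\subsection{Related Work}

Sequences that interpolate between an optimum and the output are standard in $k$-submodular maximization~\cite{WZ16,ITY16,OY15}, and we use one too. The exchanges in~\cite{ZBP24} extend those of Ohsaka and Yoshida~\cite{OY15}. Zhu et al.\ also mention a parallel work with a different formulation of fairness, which we have not been able to consult.

The extendability test used by the algorithm is due to El Halabi et al.~\cite{EMNTT20}, who studied set functions and proved that the extendable sets form a matroid. On element-type pairs, our constraint is therefore an intersection of two matroids, and hence a $2$-extendible system in the sense of Mestre~\cite{Mes06}. Another proof can be assembled from these facts by adapting the greedy analysis for $p$-extendible systems~\cite{CCPV11}. That route needs the matroid property and the exchange property derived from it, and it again maintains an extendable comparison solution. Lemma~\ref{lem:count} also follows from the matroid description, but we prove it directly in a few lines.

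The idea of splitting the optimum into groups according to when its members become blocked comes from the classical analysis of greedy for matroid intersections and $p$-systems. See Fisher, Nemhauser and Wolsey~\cite{FNW78}, Calinescu et al.~\cite[Appendix~B]{CCPV11}, and Gupta et al.~\cite[Appendix~A]{GRST10}. That analysis passes through $f(S\cup O)$. Our observation is that the groups themselves define an interpolating sequence inside the domain of $f$, so that neither $S\cup O$ nor any exchange is needed.

\textbf{Organization.}
Section~\ref{sec:prelim} states the problem. The proof of the main theorem is in Section~\ref{sec:greedy} and ends with Section~\ref{sec:proof}. Sections~\ref{sec:approx} and~\ref{sec:threshold} give two further consequences.

\section{Preliminaries}
\label{sec:prelim}

Let $V$ be a set of $n$ elements and $[k]$ the set of types. A \emph{solution} is a set $X\subseteq V\times[k]$ of element-type pairs in which no element occurs twice. We write $X_i$ for the set of elements of type $i$ in $X$. This identifies solutions with the usual $k$-tuples $(X_1,\dots,X_k)\in(k+1)^V$ of disjoint sets. For a pair $p$ whose element does not occur in $X$, put $X+p=X\cup\{p\}$ and $\Delta_pf(X)=f(X+p)-f(X)$.

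\begin{definition}[Monotone $k$-submodular functions]
A function $f:(k+1)^V\to\mathbb{R}_{\ge0}$ is monotone $k$-submodular if, for all solutions $X\subseteq Y$, we have $f(X)\le f(Y)$ and
\[
\Delta_pf(X)\ge\Delta_pf(Y)\quad\text{for every pair $p$ whose element does not occur in $Y$.}
\]
\end{definition}

\begin{problem}
\label{prob}
Let $B$ and $\ell_i,u_i$ for $i\in[k]$ be nonnegative integers. A solution $X$ is \emph{fair} if $|X|\le B$ and $\ell_i\le|X_i|\le u_i$ for all $i$. Given oracle access to a monotone $k$-submodular $f$, find a fair solution of maximum value.
\end{problem}

\begin{remark}
As in~\cite{ZBP24}, we assume that a fair solution exists, so $\ell_i\le u_i$ and $\sum_i\ell_i\le B$. We also assume $B\le\min\{n,\sum_iu_i\}$, since lowering a larger budget to this value leaves the fair solutions unchanged. The conditions $B\le n$ and $f(\emptyset)\ge0$ are implicit in the greedy analysis of~\cite{ZBP24}.
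\end{remark}

\begin{definition}[Extendable solutions~\cite{EMNTT20,ZBP24}]
A solution $S$ is \emph{extendable} if
\begin{equation}
\label{eq:ext}
|S_i|\le u_i\ \text{ for all } i\in[k]
\qquad\text{and}\qquad
\sum_{i=1}^k\max\{|S_i|,\ell_i\}\le B.
\end{equation}
\end{definition}

A pair $p$ is \emph{available} at $S$ if its element does not occur in $S$ and $S+p$ is extendable. Otherwise it is \emph{blocked} at $S$. In particular, the pairs of $S$ itself are blocked. The left-hand sides in~\eqref{eq:ext} are nondecreasing in $S$, so a blocked pair stays blocked as $S$ grows.

\section{The Fair Greedy Algorithm}
\label{sec:greedy}

Algorithm~\ref{alg:greedy} restates the algorithm of~\cite{ZBP24}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\textsc{Fair-Greedy}~\cite{ZBP24}}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $S^0\gets\emptyset$
\FOR{$j\gets1$ \textbf{to} $B$}
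\STATE choose a pair $p$ available at $S^{j-1}$ that maximizes $\Delta_pf(S^{j-1})$
\STATE $S^j\gets S^{j-1}+p$
\ENDFOR
\STATE \textbf{return} $S^B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $O$ be an optimal solution of Problem~\ref{prob}, and let $h=\lceil B/2\rceil$. Algorithm~\ref{alg:greedy} uses $\mathcal{O}(knB)$ oracle evaluations and returns a fair solution $S^B$ with
\[
f(S^B)\ \ge\ f(S^h)\ \ge\ \tfrac13f(O).
\]
\end{theorem}

Each of the $B$ iterations examines at most $kn$ pairs, which gives the oracle bound. The algorithm never gets stuck. Indeed, $\emptyset$ is extendable, and an extendable $S$ with $|S|<B\le n$ leaves some element unused. This element is available with any type such that $|S_i|<\ell_i$. If there is no such type, the sum in~\eqref{eq:ext} equals $|S|<B\le\sum_iu_i$, so some type has $|S_i|<u_i$ and can be used. Finally, the output is fair, because~\eqref{eq:ext} and $|S|=B$ force $|S_i|\ge\ell_i$ for all $i$. It remains to prove the ratio.

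\subsection{Construction of $O^j$}

Every pair is blocked at $S^B$. List the pairs of $O$ as $o_1,\dots,o_m$, where $m\le B$, in the order in which they become blocked along $S^0\subset\dots\subset S^B$, with ties broken arbitrarily. Define
\[
O^j=S^j\cup\{o_r: r>2j\}\qquad(0\le j\le h).
\]
Then $O^0=O$, and $O^h=S^h$ because $2h\ge m$.

\subsection{Counting Blocked Pairs}

\begin{lemma}
\label{lem:count}
If $S$ is extendable and $O$ is fair, then at most $2|S|$ pairs of $O$ are blocked at $S$.
\end{lemma}

\begin{proof}
At most $|S|$ pairs of $O$ have an element that occurs in $S$. Every other blocked pair has its type in the set $C$ of types $i$ for which increasing $|S_i|$ by one would violate~\eqref{eq:ext}. So it suffices to show that $\sum_{i\in C}|O_i|\le\sum_{i\in C}|S_i|$.

If the sum in~\eqref{eq:ext} is less than $B$, then every $i\in C$ has $|S_i|=u_i\ge|O_i|$. If it equals $B$, then $C=\{i:|S_i|\ge\ell_i\}$, and the fairness of $O$ gives
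\[
\sum_{i\in C}|O_i|\ \le\ B-\sum_{i\notin C}\ell_i\ =\ \sum_{i\in C}|S_i|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

The pairs of $O$ blocked at $S^j$ form a prefix of our list, of length at most $2j$ by Lemma~\ref{lem:count}. Hence
\begin{equation}
\label{eq:avail}
o_r\text{ is available at }S^j\text{ whenever }r>2j.
\end{equation}
In particular, no element occurs twice in $O^j$, so $f(O^j)$ is defined.

For $1\le j\le h$, let $P^j=\{o_{2j-1},o_{2j}\}$, omitting indices above $m$. By~\eqref{eq:avail}, these pairs are available at $S^{j-1}$, and so $S^{j-1}\subseteq O^{j-1}\setminus P^j\subseteq O^j$. Add the pairs of $P^j$ back to the middle set one at a time. Diminishing returns for the first inclusion and monotonicity for the second give
\[
f(O^{j-1})\ \le\ f(O^j)+\sum_{p\in P^j}\Delta_pf(S^{j-1}).
\]
Summing over $j$, we obtain
\begin{equation}
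\label{eq:key}
f(O)\ \le\ f(S^h)+\sum_{j=1}^h\sum_{p\in P^j}\Delta_pf(S^{j-1}).
\end{equation}
Each $p\in P^j$ was a candidate in iteration $j$, so its gain is at most $g_j:=f(S^j)-f(S^{j-1})$. Since $|P^j|\le2$ and $g_j\ge0$,
\[
f(O)\ \le\ f(S^h)+2\bigl(f(S^h)-f(\emptyset)\bigr)\ \le\ 3f(S^h)\ \le\ 3f(S^B).\tag*{$\Box$}
\]

\begin{remark}
The ratio is tight for this algorithm. Let $V=\{a,b,c\}$, $k=B=3$, and $\ell_i=u_i=1$ for all $i$. Take the coverage function
\[
f(X)=\mathbf{1}[(a,1)\in X\text{ or }(c,3)\in X]+\mathbf{1}[(a,2)\in X]+\mathbf{1}[(b,1)\in X].
\]
The fair solution $\{(a,2),(b,1),(c,3)\}$ has value $3$. The algorithm may start with $(a,1)$, which blocks $(a,2)$ and $(b,1)$, and it then ends with value $1$.
\end{remark}

\subsection{Fair Maximization with an Approximate Oracle}
\label{sec:approx}

The derivation of~\eqref{eq:key} did not use the greedy rule. It holds for every sequence $\emptyset=S^0\subset\dots\subset S^B$ that adds one available pair at a time. To analyze another selection rule, we only have to bound the gains of the at most $B$ pairs in~\eqref{eq:key}.

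\begin{theorem}
Let $\delta\in[0,1)$ and $\rho=\frac{1+\delta}{1-\delta}$. If Algorithm~\ref{alg:greedy} is run on a function $\tilde f$ with $(1-\delta)f\le\tilde f\le(1+\delta)f$, then
\[
f(S^B)\ \ge\ \frac{f(O)}{3+B(\rho-1)}.
\]
\end{theorem}

\begin{proof}
For $p\in P^j$, the selection rule gives $\tilde f(S^{j-1}+p)\le\tilde f(S^j)$, and hence $f(S^{j-1}+p)\le\rho f(S^j)$. Therefore $\Delta_pf(S^{j-1})\le g_j+(\rho-1)f(S^B)$. By~\eqref{eq:key}, $f(O)\le3f(S^B)+B(\rho-1)f(S^B)$.
\end{proof}

The corresponding ratio in~\cite{ZBP24} is $(1-\delta)/(3+2B(\rho-1))$.

\section{The Threshold Algorithm}
\label{sec:threshold}

The algorithm \textsc{Fair-Threshold} of~\cite{ZBP24} builds on the technique of Badanidiyuru and Vondr\'ak~\cite{BV14}. Let $B\ge1$ and $\epsilon\in(0,1/3)$, since the guarantee is vacuous for larger $\epsilon$. Put $L=\frac1\epsilon\ln\frac{B}{2\epsilon}$. The algorithm starts with $S=\emptyset$ and a priority queue holding every pair $p$ with key $f(\{p\})$. While $|S|<B$, it repeats the following steps.
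\begin{enumerate}
\item Delete all blocked pairs from the queue. Stop if the queue is empty.
\item Extract a pair $p$ with the largest key $\tau$. If $\Delta_pf(S)\ge(1-\epsilon)\tau$, add $p$ to $S$.
\item If the test fails and $p$ has been extracted at most $L$ times, reinsert it with key $\Delta_pf(S)$. If it fails after more than $L$ extractions, discard $p$.
\end{enumerate}
An early stop may leave a lower bound unmet. We therefore finish by adding arbitrary available pairs until $|S|=B$, which needs no oracle evaluations.

\begin{theorem}
With this completion, \textsc{Fair-Threshold} uses $\mathcal{O}(\frac{kn}{\epsilon}\log\frac B\epsilon)$ oracle evaluations and returns a fair solution of value at least $(\frac13-\epsilon)f(O)$.
\end{theorem}

\begin{proof}
Each of the $kn$ pairs is extracted at most $L+1$ times, and the output is fair as in Section~\ref{sec:greedy}. Let $S^j$ consist of the first $j$ pairs added, and define $P^j$ and $g_j$ as before. By diminishing returns, the key of an available pair is an upper bound on its current gain.

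Consider $p\in P^j$ just before the $j$-th pair of the output is selected. It is available, so it has been neither added nor deleted as blocked. If $p$ is in the queue, the selected pair has a key at least as large, and so $\Delta_pf(S^{j-1})\le g_j/(1-\epsilon)$. Otherwise $p$ was discarded after more than $L$ failed tests. Since $p\in O$, this gives
\[
\Delta_pf(S^{j-1})\ \le\ (1-\epsilon)^Lf(\{p\})\ \le\ \frac{2\epsilon}{B}f(O).
\]
Now~\eqref{eq:key} yields $f(O)\le\frac{3}{1-\epsilon}f(S^B)+2\epsilon f(O)$. Hence $f(S^B)\ge\frac13(1-\epsilon)(1-2\epsilon)f(O)\ge(\frac13-\epsilon)f(O)$.
\end{proof}

\section{Conclusion}

The $1/3$ guarantee for fair monotone $k$-submodular maximization follows from a count of blocked pairs and a telescoping sum. The intermediate solutions only have to lie in the domain of $f$, so they can be written down by one formula. The resulting inequality does not depend on how available pairs are selected, and it also covers greedy with an approximate oracle and the threshold algorithm.

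\end{document}
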